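# GRADIENT METHOD WITH MOMENTUM FOR BP NEURAL NETWORKS WHEN THE MOMENTUM OUTWEIGHS THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The back-propagation method of Wu, Zhang, Li, Li and Liu adds to a gradient step with learning rate $\eta$ a momentum term whose length is $\tau$ times that of the gradient. Its convergence theory requires $\tau<\eta$. We determine what happens when $\tau>\eta$, for bounded error functions with an $L$-Lipschitz gradient. If each neuron has its own momentum coefficient, convergence can fail on an open set of initial weights, however small $\eta$ and $\tau$ are. If all neurons share one coefficient, the gradient is guaranteed to tend to zero if and only if $\tau^2L<\eta$ and $(\eta+\tau)L\le1$. The momentum may then exceed the gradient step by an arbitrarily large factor.

*Mathematics subject classification:* 68T05, 65K05, 90C26.

*Key words:* Back-propagation (BP) neural networks, Adaptive momentum, Nonmonotone convergence, Sharp threshold.

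## 1. Introduction

Momentum has accompanied the BP algorithm since [9]. Zhang, Wu and Zheng [14] choose its coefficient so that the momentum term has length proportional to that of the current gradient. Their network has no hidden layer, and hence only one weight vector. Wu, Zhang, Li, Li and Liu [12] treat a hidden layer by applying the rule to each neuron separately. They introduce the learning rate $\eta$ and the momentum factor $\tau$ as two parameters in $(0,1)$, but prove convergence only for $\tau<\eta$. In that range no step points uphill, and the error decreases when $\eta$ is small.

It is natural to ask whether the momentum really has to be weaker than the gradient. One may regard the method as gradient descent with relative error $\tau/\eta$, a setting studied by Polyak [8] and, with tight bounds, by de Klerk, Glineur and Taylor [2]. Such a theory necessarily stops at relative error one, where the error can cancel the gradient.

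Zavriev and Kostyuk [13] and Ochs et al. [6] prove convergence of momentum methods on nonconvex functions without monotonicity of the error. They require momentum coefficients below one, which the present rule does not ensure. The adaptive rules in [4, 11] are of a different kind, being designed to estimate the best parameters for a quadratic model. For constant coefficients, rotating orbits are known to obstruct convergence; see Goujaud, Taylor and Dieuleveut [3] and the exact results in [7]. We borrow this idea for one of our counterexamples. We know of no earlier convergence theorem for the rule of [12, 14] with $\tau>\eta$.

In this paper we show that the answer depends on whether the neurons share their momentum coefficient, a choice that makes little difference in [12]. With separate coefficients, $\tau=\eta$ is the exact limit. With a shared coefficient and a small learning rate, the exact limit is $\tau=\sqrt{\eta/L}$. The proof shows that a step pointing downhill is never followed by one pointing uphill, and then uses a Lyapunov function that remains valid up to the threshold. Some runs climb forever, and a volume estimate shows that they form a null set.

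Section 2 describes the two iterations and states the results. Section 3 compares the iterations on a logistic network whose training can be followed exactly. The theorems are proved in Section 4.

## 2. BPM with Large Momentum and Its Convergence

Take a network with $l$ inputs, $n$ hidden neurons, one output and activation function $g$. For training examples $(\xi^j,O^j)\in\mathbb R^l\times\mathbb R$, its error is

$$E(w,V)=\frac12\sum_{j=1}^J\Big[O^j-g\Big(\sum_{i=1}^nw_i\,g(v_i\cdot\xi^j)\Big)\Big]^2. \tag{2.1}$$

We collect the weights in a vector $x\in\mathbb R^N$, divided into the blocks $w,v_1,\dots,v_n$.

More generally, let $f$ be a differentiable function of a vector $x\in\mathbb R^N$ with blocks $x_i$. Given $x^0,x^1$ and $\eta,\tau>0$, write $p^k=\nabla f(x^k)$ and $\Delta x^k=x^k-x^{k-1}$. The BP method with momentum (BPM) of [12] is the *separate rule*

$$\Delta x_i^{k+1}=-\eta p_i^k+\tau\|p_i^k\|\frac{\Delta x_i^k}{\|\Delta x_i^k\|}\quad\text{for each block } i,\qquad k=1,2,\dots. \tag{2.2}$$

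Treating all weights as one block, as in [14], gives the *shared rule*

$$\Delta x^{k+1}=-\eta p^k+\tau\|p^k\|u^k,\qquad u^k=\frac{\Delta x^k}{\|\Delta x^k\|}. \tag{2.3}$$

Norms are Euclidean, and $0/\|0\|=0$. We put

$$s=\tau/\eta,\qquad h=\eta+\tau,\qquad a_+=\max\{a,0\}.$$

A run *starts from rest* if $x^0=x^1$. It *converges weakly* if $f(x^k)$ has a limit and $p^k\to0$. Step $k$ is *downhill* if $p^k\cdot\Delta x^{k+1}\le0$, and *uphill* otherwise. A downhill step may still increase $f$.

For an open convex set $D\subset\mathbb R^N$, let $\mathcal F_L(D)$ be the class of bounded $C^1$ functions on $D$ with an $L$-Lipschitz gradient. We write $\mathcal F_L=\mathcal F_L(\mathbb R^N)$. For the network we use the assumptions of [12]:

(A1) $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded.

(A2) There is $R$ with $\|w^k\|<R$ for all $k$.

(A3) $E$ has finitely many critical points.

**Remark 2.1.** Under (A1), $E$ and its second derivatives are bounded on $D_R=\{\|w\|<R\}$. Thus $E\in\mathcal F_L(D_R)$, with $L$ depending on $g$, the network size, the data and $R$. Condition (A2) keeps the run in $D_R$.

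The first theorem gives the limit for the separate rule.

**Theorem 2.1.**

(i) *If $\tau\le\eta<1/L$ and $f\in\mathcal F_L(D)$, then every run of (2.2) that stays in $D$ converges weakly.*

(ii) *Let $\tau>\eta$, and let there be at least two blocks, of any sizes. For every $L>0$ there are $f\in\mathcal F_L$ and a nonempty open set of pairs $(x^0,x^1)$ for which (2.2) gives $\|p^k\|\ge1/2$ for all $k$. The same happens from rest for a nonempty open set of points $x^1$.*

Our main result concerns the shared rule.

**Theorem 2.2.** *Let $N\ge2$ and $\tau>\eta$. The iteration (2.3) converges weakly for all $f\in\mathcal F_L$ and all $x^0,x^1$ if and only if*

$$\tau^2L<\eta\qquad\text{and}\qquad(\eta+\tau)L\le1. \tag{2.4}$$

*More precisely, suppose that (2.4) holds, $f\in\mathcal F_L(D)$, and the run stays in $D$. Then it converges weakly, $\sum_k\|p^k\|^2<\infty$, and exactly one of the following cases occurs.*

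(a) *There is a first downhill step $k_0$. Every step $k\ge k_0$ is downhill and satisfies*

$$\Phi_{k+1}\le\Phi_k-\tfrac12(\eta-\tau^2L)\|p^k\|^2,\qquad 
\Phi_k:=f(x^k)+\tfrac23\eta s^4(1-\eta L)\,(p^k\cdot u^k)_+^2. \tag{2.5}$$

(b) *Every step is uphill and satisfies*

$$f(x^{k+1})\ge f(x^k)+\frac{3(\tau-\eta)}{4s}\|p^k\|^2. \tag{2.6}$$

*A run from rest is in case* (a) *with $k_0=1$. For such a run, $f(x^k)\le f(x^1)$ for all $k$, and*

$$\min_{1\le k\le K}\|p^k\|^2\le\frac{2\,(f(x^1)-\inf f)}{(\eta-\tau^2L)\,K}. \tag{2.7}$$

Case (b) does occur. For instance, a run aimed exactly at the maximum of a radial bump can climb towards it forever. The next theorem shows that this is exceptional.

**Theorem 2.3.** *Let $N\ge2$, $\tau>\eta$, $\tau^2L<\eta$ and $(\eta+\tau)L<1$. Suppose that $f\in\mathcal F_L(D)$ has a uniformly continuous Hessian. Then the pairs $(x^0,x^1)$ whose runs stay in $D$ and are in case* (b) *form a set of Lebesgue measure zero.*

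**Corollary 2.1.** *Apply (2.3) with $\tau>\eta$ to the error (2.1). Assume* (A1), (A2) *and (2.4), with $L$ as in Remark 2.1. Then $E(w^k,V^k)$ converges and*

$$E_w(w^k,V^k)\to0,\qquad E_{v_i}(w^k,V^k)\to0,\quad i=1,\dots,n.$$

*If also $V^k$ is bounded, and either* (A3) *holds or $g$ is real analytic, then $(w^k,V^k)$ converges to a critical point of $E$.*

**Remark 2.2.** If $\eta L\le(3-\sqrt5)/2$, the first inequality in (2.4) implies the second. Together with Theorem 2.1(i) for one block, this shows that the shared rule then converges on $\mathcal F_L$ exactly for

$$0<\tau<\sqrt{\eta/L}.$$

Theorem 2.3 applies to (2.1) when $g''$ is uniformly continuous, as it is for the logistic function and $\tanh$.

**Remark 2.3.** Sharpness refers to the class $\mathcal F_L$; the counterexamples of Section 4 are not claimed to have the form (2.1). When $\tau^2L>\eta$, we obtain failure on an open set of initial data. When only the second inequality in (2.4) is violated, we construct one failing run, which starts from rest.

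## 3. An Example

The two rules already differ on the smallest logistic network. Let $l=n=J=1$, $\xi^1=O^1=1$ and $g(t)=1/(1+e^{-t})$. Then

$$E(w,v)=g_1(wg(v)),\qquad g_1(t)=\tfrac12(1-g(t))^2,$$

and

$$E_w<0,\qquad E_v=w(1-g(v))E_w. \tag{3.1}$$

The functions $g_1'$ and $g_1''$ decay exponentially, and $|g'|,|g''|\le g$. Hence the Hessian of $E$ is bounded on the whole plane, and $E\in\mathcal F_L$ for some $L$.

**Proposition 3.1.** *Let $\tau>\eta$, and start from rest with $w^1<0$. Under the separate rule, the output $g(w^kg(v^k))$ tends to $1/2$ for almost every such start. Under the shared rule with (2.4), it tends to the target $1$ for every such start.*

*Proof.* For both rules, induction gives $\Delta w^{k+1}\ge\eta|E_w(w^k,v^k)|>0$. If $w^k$ were bounded, the values $|E_w|$ along the run would be summable, and by (3.1) so would the values $|E_v|$. The run would converge to a point with $E_w=0$, which is impossible. Thus $w^k\to\infty$.

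Consider the separate rule. While $w^k<0$, it is gradient descent with first step size $\eta$ and later step sizes $h$. The $k$-th value of $w$ under that descent is an analytic function of $(w^1,v^1)$, and it is not identically zero because $E_w$ is bounded. So for almost every start no $w^k$ equals zero. Then $E_v$ never vanishes, and since $\tau>\eta$, every $\Delta v^k$ with $k\ge2$ has the sign of $\Delta v^2<0$. For large $k$,

$$\frac{\Delta v^{k+1}}{\Delta w^{k+1}}=-\frac{\tau-\eta}{h}\,w^k(1-g(v^k))\le-1.$$

Therefore $v^k\le C-w^k$, and $w^kg(v^k)\to0$.

Under the shared rule all steps are downhill, by Theorem 2.2. Suppose that $\Delta v^k<0$ for all large $k$. Then (3.1) gives $p^k/\|p^k\|\to(0,-1)$. Since $p^{k-1}\cdot u^k\le0$, the $v$-component of $u^k$ is at least $-o(1)$. Hence $\Delta v^{k+1}\ge(\eta-o(1))\|p^k\|>0$, a contradiction. So $\Delta v^k\ge0$ at some time when $w^k>0$. From then on $v^k$ increases, and $w^kg(v^k)\to\infty$. □

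## 4. Proofs of the Theorems

### 4.1. Useful lemmas

For $f\in\mathcal F_L(D)$ and a run in $D$, we have

$$\big|f(x^{k+1})-f(x^k)-p^k\cdot\Delta x^{k+1}\big|\le\tfrac L2\|\Delta x^{k+1}\|^2. \tag{4.1}$$

In Lemmas 4.1–4.3 the run follows (2.3), $s>1$, and (2.4) holds. With $\lambda=\eta L$, this means

$$\lambda s^2<1,\qquad\lambda(1+s)\le1. \tag{4.2}$$

If $p^k=0$, the run stays at $x^k$ and there is nothing to prove. Otherwise $\Delta x^{k+1}\ne0$, and we put $\hat p^k=p^k/\|p^k\|$. Then

$$\ell_ku^{k+1}=su^k-\hat p^k,\qquad\|\Delta x^{k+1}\|=\eta\ell_k\|p^k\|,\qquad\|p^{k+1}-p^k\|\le\lambda\ell_k\|p^k\|, \tag{4.3}$$

where $\ell_k=\|su^k-\hat p^k\|$.

**Lemma 4.1.** *If step $k$ is downhill, then so is step $k+1$.*

*Proof.* Let $u=u^{k+1}$, $c=-\hat p^k\cdot u\ge0$, $\sigma=\sqrt{1-c^2}$ and $b=\sqrt{s^2-1}$. From $\|\ell_ku+\hat p^k\|\le s$ we get

$$\ell_k\le\Lambda(c,\sigma):=c+\sqrt{s^2c^2+b^2\sigma^2}\le1+s.$$

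Step $k+1$ is uphill exactly when $p^{k+1}$ lies in the open cone $\{z:s\,z\cdot u>\|z\|\}$, whose half-angle is $\arccos(1/s)$. The distance from $\hat p^k$ to this cone is $1$ if $\sigma\le1/s$, and $(\sigma+bc)/s$ if $\sigma\ge1/s$. By (4.3), it suffices to show that $\lambda\Lambda$ does not exceed this distance.

For $\sigma\le1/s$ this follows from $\lambda(1+s)\le1$. For $\sigma\ge1/s$, note that

$$\lambda\Lambda(c,\sigma)-(\sigma+bc)/s$$

is convex and positively homogeneous in $(c,\sigma)$. It is therefore enough to check that it is nonpositive at the two ends of the arc. At $(b/s,1/s)$ this is the preceding case. At $(0,1)$ it says $\lambda b\le1/s$, which follows from $\lambda s^2<1$. □

**Lemma 4.2.** *If step $k$ is downhill, then (2.5) holds.*

*Proof.* If $u^k=0$, then (4.1) gives $f(x^{k+1})\le f(x^k)-\frac\eta2\|p^k\|^2$. Also $p^{k+1}\cdot u^{k+1}\le-(1-\lambda)\|p^k\|\le0$, so (2.5) holds.

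Now let $\|u^k\|=1$, and write

$$X=\eta\|p^k\|,\qquad Y=\|\Delta x^{k+1}\|,\qquad B=\tau p^k\cdot u^k,\qquad B'=\tau p^{k+1}\cdot u^{k+1}.$$

By (2.3),

$$Y^2=(1+s^2)X^2-2XB,\qquad\eta\,p^k\cdot\Delta x^{k+1}=XB-X^2. \tag{4.4}$$

Since the step is downhill, $B\le X$. The Lipschitz bound and $\tau L\le1/s$ give

$$B'\le\frac{s(XB-X^2)}Y+\frac Ys=\frac{X^2+(s^2-2)XB}{sY}=:\bar B.$$

We claim that

$$Y^2-s^2X^2\ge\frac{4s^2}3\big(\bar B_+^2-B_+^2\big). \tag{4.5}$$

By homogeneity we may take $X=1$. Put $e=1-2B\ge-1$, so that $Y^2=s^2+e$ and $\bar B=(s^2B+e)/(sY)$. The left side of (4.5) is then $e$. We have

$$\bar B^2-B^2=\frac{e\,[s^2(2B-B^2)+e]}{s^2Y^2},\qquad 2B-B^2=\frac{3-2e-e^2}4,$$

and consequently

$$e-\frac{4s^2}3(\bar B^2-B^2)=\frac{e^2\,[s^2(2+e)-1]}{3Y^2}\ge0.$$

This proves (4.5) for $B\ge0$. If $B<0$, then $1+(s^2-2)B\le1+|B|$ and $Y^2\ge2(1+|B|)$. Hence $\frac{4s^2}3\bar B_+^2\le\frac23(1+|B|)\le e$, and (4.5) holds again.

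Finally, (4.1) and (4.4) yield

$$\begin{aligned}
2\eta\,[f(x^{k+1})-f(x^k)]&\le(s^2-1)X^2-(1-\lambda)Y^2\\
&=-(1-\lambda s^2)X^2-(1-\lambda)(Y^2-s^2X^2).
\end{aligned}$$

Inserting (4.5) and $B'_+\le\bar B_+$, and dividing by $2\eta$, we obtain (2.5). □

**Lemma 4.3.** *Suppose that all steps are uphill. Let $\psi_k$ be the angle between $u^k$ and $u^{k+1}$, and put $\beta_k=\arcsin(\lambda\ell_k)$. Then $\ell_k<s$, inequality (2.6) holds, and there is $\theta_0>1$, depending only on $s$, such that*

$$\frac s{\ell_k}\cos(\psi_k+\beta_k)\ge\theta_0\quad\text{for all }k. \tag{4.6}$$

*Proof.* Let $\vartheta_k$ be the angle between $u^k$ and $p^k$. Since the step is uphill, $\vartheta_k<\gamma:=\arccos(1/s)$. By (4.3), $u^k$ is a positive combination of $\hat p^k$ and $u^{k+1}$. The angle between these two vectors is therefore $\omega_k=\vartheta_k+\psi_k$, and $\omega_k<\pi/2$. Moreover,

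$$\ell_k^2=1+s^2-2s\cos\vartheta_k,\qquad\ell_k\sin\psi_k=\sin\vartheta_k,\qquad s\sin\psi_k=\sin\omega_k.$$

In particular, $\psi_k$ and $\beta_k$ are continuous functions of $\vartheta_k\in[0,\gamma]$. By (4.3) the gradient turns through an angle of at most $\beta_k$ in step $k$, so

$$\vartheta_{k+1}\ge\vartheta_k+\psi_k-\beta_k. \tag{4.7}$$

We first show that $\psi_k\le\beta_k$. The inequality $\psi>\beta$ is equivalent to

$$\sin\vartheta+2\lambda s\cos\vartheta>\lambda(1+s^2).$$

The left side is concave on $[0,\gamma]$, and the inequality holds at $\gamma$ because $\lambda s\sqrt{s^2-1}<1$. If it held at some $\vartheta_k$, then $\psi-\beta$ would have a positive minimum on $[\vartheta_k,\gamma]$. By (4.7), the angle would be at least $\gamma$ after finitely many steps, a contradiction.

Now put $t=\ell_k/s$ and $c=\cos\omega_k>0$. Taking norms in $su^k=\ell_ku^{k+1}+\hat p^k$ gives

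$$s^2(1-t^2)=1+2cst.$$

Thus $1-t^2\ge s^{-2}$, and in particular $\ell_k<s$. From $\psi_k\le\beta_k$ we get $\sin\omega_k\le s\lambda\ell_k\le t$, so $c\ge\sqrt{1-t^2}$. Substituting this in the last display gives $s\sqrt{1-t^2}>2t$. Altogether,

$$c\ge\sqrt{1-t^2}\ge\max\{1/s,\ 2\lambda\ell_k\}. \tag{4.8}$$

By (4.1), (4.8) and $\ell_k\ge s-1$,

$$f(x^{k+1})-f(x^k)\ge\eta\ell_k\Big(c-\frac{\lambda\ell_k}2\Big)\|p^k\|^2\ge\frac{3\eta(s-1)}{4s}\|p^k\|^2,$$

which is (2.6). Also,

$$\cos(\psi_k+\beta_k)\ge\cos2\beta_k=1-2\lambda^2\ell_k^2\ge\frac{1+t^2}2.$$

Hence (4.6) holds with $\theta_0=(1+t_0^2)/(2t_0)$, where $t_0=\sqrt{1-s^{-2}}$. □

We shall also use Whitney's extension theorem in the following form.

**Lemma 4.4.** ([10, Chapter VI, Theorem 4]) *Let $S\subset\mathbb R^2$ be closed. Suppose that $f:S\to\mathbb R$ and $p:S\to\mathbb R^2$ satisfy $|f|,\|p\|\le M$ and*

$$\|p(z)-p(z')\|\le M\|z-z'\|,\qquad|f(z)-f(z')-p(z')\cdot(z-z')|\le M\|z-z'\|^2$$

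*for $z,z'\in S$. Then $f$ extends to a member of $\mathcal F_{CM}(\mathbb R^2)$ whose gradient on $S$ is $p$. Here $C$ is an absolute constant.*

### 4.2. Proof of Theorem 2.1

(i) Since $\|\Delta x_i^{k+1}+\eta p_i^k\|\le\eta\|p_i^k\|$, we have

$$2\eta\,p_i^k\cdot\Delta x_i^{k+1}\le-\|\Delta x_i^{k+1}\|^2. \tag{4.9}$$

By (4.1), step $k$ decreases $f$ by at least $\frac12(\eta^{-1}-L)\|\Delta x^{k+1}\|^2$. Thus $f(x^k)$ converges and $\Delta x^k\to0$. For $k\ge2$, take the inner product of (2.2) with $p_i^k$ and use $p_i^{k-1}\cdot\Delta x_i^k\le0$. This gives

$$\eta\|p_i^k\|\le\|\Delta x_i^{k+1}\|+\tau\|p_i^k-p_i^{k-1}\|\to0.$$

(ii) We let one block descend steadily and periodically reverse the gradient of another. The latter block climbs briefly and steeply, and then descends long enough to stabilize its direction.

Let $z=(a,b)$ consist of the first coordinates of two blocks. Our function will depend only on $z$, so all other blocks stay fixed. Choose $\varrho\in(0,1)$ with

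$$\Big(\frac s{s-1}\Big)^{\varrho}\Big(\frac s{s+1}\Big)^{1-\varrho}<1. \tag{4.10}$$

Take an open interval $I\subset(0,1)$ with irrational endpoints and length less than $\varrho$. Let $P$ be a Lipschitz function of period $1$ that is positive on $I$ and negative on $[0,1]\setminus\bar I$. Make it so large on $I$ that $\int_0^1(\tau|P|-\eta P)P>0$.

For a large integer $K$, set

$$\alpha_k=A\,P(k/K),\qquad q^k=(\alpha_k,-1),\qquad d^k=(\tau|\alpha_k|-\eta\alpha_k,\ h),$$

where $A>0$ is determined by $\sum_{k=1}^Kq^k\cdot d^k=0$. The number $A$ has a finite positive limit as $K\to\infty$. No $\alpha_k$ vanishes, and $\alpha_1<0$. Define

$$z^1=0,\qquad z^2=-\eta q^1,\qquad z^{k+1}=z^k+d^k\ \ (k\ge2),\qquad\varphi_k=\sum_{j<k}q^j\cdot(z^{j+1}-z^j).$$

With constants $C$ independent of $K$, we have $\|q^k\|\le C$, $|\varphi_k|\le CK$, $\|z^k-z^j\|\ge\eta|k-j|$, and

$$\|q^k-q^j\|\le\frac{C|k-j|}K,\qquad|\varphi_k-\varphi_j-q^j\cdot(z^k-z^j)|\le\frac{C(k-j)^2}K.$$

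On the disc $\|z-z^k\|\le\eta/4$, prescribe

$$f(z)=\varphi_k+q^k\cdot(z-z^k)+\tfrac12\mu_k\|z-z^k\|^2,$$

where $\mu_k=1/K$ if $\alpha_k<0$ and $\mu_k=0$ otherwise. By the preceding estimates, $K^{-1}f(K\,\cdot)$ and its gradient satisfy the hypotheses of Lemma 4.4 on the union of the rescaled discs, with $M$ independent of $K$. Hence $f$ extends to a member of $\mathcal F_{C/K}$. Fix $K>h$ so large that $C/K\le L$ and fewer than $\varrho K$ of the $\alpha_k$ in a period are positive.

The run from rest at $z^1$ is exactly $(z^k)$. For a nearby run and $k\ge2$, let $\delta$ be its displacement from $z^k$ in the $(a,b)$-plane. Let $t_1,t_2$ be the tangents of the angles that the last increments of the two blocks make with the positive $a$- and $b$-axes; in a scalar block this tangent is zero. One step of (2.2) gives

$$\delta'=(1-h\mu_k)\delta+O(t_1^2+t_2^2),$$

$$t_1'=\frac{s}{s-\operatorname{sgn}\alpha_k}\,t_1+O(t_1^3),\qquad t_2'=\frac s{s+1}\,t_2+O(t_2^3).$$

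This system has period $K$. Its linearization over one period is a contraction, by (4.10). Thus every run with small initial $\delta,t_1,t_2$ stays close to $(z^k)$, and has $|\partial f/\partial b|\ge1/2$ throughout. This covers all starts from rest near $z^1$. After shifting the index by one, it also covers all initial pairs near $(z^1,z^2)$. □

### 4.3. Proof of Theorem 2.2 and Corollary 2.1

*Sufficiency.* Assume (2.4). Lemmas 4.1–4.3 give the alternatives (a) and (b). Since $f$ is bounded and $\Phi_k\ge f(x^k)$, summing (2.5) or (2.6) gives $\sum\|p^k\|^2<\infty$. In case (a), $\Phi_k$ converges and $\Phi_k-f(x^k)\to0$. In case (b), $f(x^k)$ is monotone. So the run converges weakly. From rest, the first step is downhill and $\Phi_1=f(x^1)$, which gives the remaining assertions.

*Necessity of $\tau^2L<\eta$.* Suppose that $\mu:=\eta/\tau^2\le L$. Choose $\varepsilon\in[0,1)$ with $2^\varepsilon\mu\le L$. Let $f(x)=F(\|x\|)$, where $F'$ is the continuous function that

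- equals $\mu r^{1-\varepsilon}$ on $[1/2,2]$,
- vanishes at $0$ and on $[4,\infty)$,
- is affine on $[0,1/2]$ and on $[2,4]$.

Since $|F''|$ and $|F'|/r$ are at most $2^\varepsilon\mu$, we have $f\in\mathcal F_L$.

Let $r=\|x^k\|$, and let $\vartheta$ be the angle between $x^k$ and $u^k$. Put $\kappa=s^{-2}$ and identify the plane of these two vectors with $\mathbb C$. For $r$ near $1$, the iteration becomes

$$r'=r|Z|,\qquad\vartheta'=\arg(\zeta-1)-\arg Z,\qquad\text{where}\quad\zeta=se^{i\vartheta},\quad Z=1+\kappa r^{-\varepsilon}(\zeta-1).$$

Take $r=1$ and $\zeta=\frac12+i\sigma$, with $\sigma=\sqrt{s^2-1/4}$. Then $\zeta-1=-\bar\zeta$ and $Z=(\zeta-1)/\zeta$, so $r'=1$ and $\vartheta'=\vartheta$. This run moves around the unit circle forever, with $\|p^k\|=\mu$.

When $\mu<L$ we can make this failure stable. At the fixed point,

$$\partial_{\log r}\log Z=-\varepsilon\kappa\zeta,\qquad\partial_\vartheta\log Z=-i\kappa^2\zeta^3,\qquad\partial_\vartheta\arg(\zeta-1)=1-\kappa/2.$$

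Using $\zeta^3=(1-s^2)\zeta-s^2$, we find that the Jacobian in the variables $(\log r,\vartheta)$ is

$$\begin{pmatrix}1-\varepsilon\kappa/2&-\kappa(1-\kappa)\sigma\\ \varepsilon\kappa\sigma&d\end{pmatrix},\qquad d=1-2\kappa+\frac{\kappa^2}2\in\Big(-\frac12,1\Big).$$

Its eigenvalues are $d+O(\varepsilon)$ and

$$1-\varepsilon\Big(\frac\kappa2+\frac{\kappa^2(1-\kappa)\sigma^2}{1-d}\Big)+O(\varepsilon^2).$$

For small $\varepsilon>0$ the fixed point is attracting, so an open set of initial pairs has $\|p^k\|\to\mu$.

*Necessity of $hL\le1$.* Suppose that $hL>1$, and choose $\mu$ with $1/h<\mu<\min\{L,1/\eta\}$. It suffices to work in the plane, with coordinates $(a,b)$ and unit vectors $e_1,e_2$. We construct a run that repeatedly overshoots the floor of a valley, climbs the opposite side and turns back.

We first describe a *turn* in the constant gradient field $\mu e_1$. It uses two *exceptional points*, at which the gradient is changed by at most a small number $\varepsilon$.

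Start at a point $z$ with $u=e_1$, and use the gradient $\mu e_1-\varepsilon e_2$ there. The new direction makes an angle $\vartheta>0$ of order $\varepsilon$ with $e_1$. Each following step is

$$\mu(\tau\cos\vartheta-\eta,\ \tau\sin\vartheta),$$

and replaces $\vartheta$ by $\omega(\vartheta)=\arg(se^{i\vartheta}-1)$. The map $\omega$ is an increasing homeomorphism of $[0,\pi]$, with $\omega(\vartheta)>\vartheta$ in the interior. Hence $\vartheta\to\pi$, the steps tend to $-h\mu e_1$, and $b$ increases.

Fix $\vartheta_0\in(0,\pi/2)$ with $\tau\cos\vartheta_0>\eta$. The first angle exceeding $\vartheta_0$ is at most $\omega(\vartheta_0)<\pi$. Therefore there is $c>0$, independent of $\varepsilon$ and smaller than $\min\{1,(\tau-\eta)\mu\}$, such that each step with $\vartheta\le\vartheta_0$ increases $a$ by at least $c$, and the next step increases $b$ by at least $c$.

Continue to a point $z'$ that lies at least $c$ to the left of all earlier points of the turn, and at which $\vartheta$ is sufficiently close to $\pi$. At $z'$ use the gradient

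$$\mu'(\cos\chi,\sin\chi),\qquad\chi=\arcsin(s\sin\vartheta),\qquad|\mu'-\mu|\le\varepsilon/2.$$

It differs from $\mu e_1$ by at most $\varepsilon$. The resulting step is a negative multiple of $e_1$, of length greater than $c$. Choose $\mu'$ so that the new value of $a$ is not an integer multiple of $h\mu$. This ends the turn. Its diameter has a bound $d(\varepsilon)$ independent of $z$.

Now take $A>d(\varepsilon)+h\mu+1$. Let $F$ be a bounded even function with $\mu$-Lipschitz derivative and

$$F'(a)=\mu\min\{a,1\}\quad\text{for }0\le a\le2A.$$

Use the gradient $F'(a)e_1$ at all nonexceptional points, and start from rest at $(-1/2,0)$. The second step crosses $a=0$, because $h\mu>1$. The run then climbs by steps $(\tau-\eta)F'(a)e_1$. At the first point with $a\ge A$, perform a turn; it takes place within $1\le a\le2A$.

The run now moves left, by steps of length $h\mu$ while $a\ge1$, and does not land on $a=0$. If it lands in $0<a<1$, its next abscissa is $(1-h\mu)a<0$. So it crosses the valley and climbs to $a\le-A$. There we perform a turn reflected in the $b$-axis, and we continue in this way forever.

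The coordinate $b$ is constant between turns and increases by at least $c$ in each turn. Consecutive turns lie on opposite sides of the strip $|a|<1$. Together with the choice of $c$ and $z'$, this shows that every exceptional point has distance at least $c$ from every other point of the run.

Let $\rho$ be a smooth function that equals $1$ near $0$ and is supported in the open disc of radius $1/2$. For each exceptional point $y$, with required gradient change $q$, add to $F(a)$ the function

$$q\cdot(x-y)\,\rho\big((x-y)/c\big).$$

These functions have disjoint supports and Hessians of size $O(\varepsilon/c)$. For small $\varepsilon$ the sum lies in $\mathcal F_L$, and the constructed sequence is its run from rest. Along this run $\|p^k\|=\mu$ infinitely often. □

*Proof of Corollary 2.1.* Weak convergence follows from Theorem 2.2 with $D=D_R$. If the run is bounded, its limit set is compact and consists of critical points at the level $E^*=\lim E(x^k)$. It is connected, because $\Delta x^k\to0$. Under (A3) it is therefore a single point.

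For analytic $g$ we adapt the usual Łojasiewicz argument [1]. Put $\Psi_k=\Phi_k-E^*$ in case (a), and $\Psi_k=E^*-E(x^k)$ in case (b). For large $k$,

$$\Psi_k-\Psi_{k+1}\ge c\|p^k\|^2,\qquad0\le\Psi_k\le|E(x^k)-E^*|+C\|p^k\|^2.$$

The Łojasiewicz inequality gives $|E-E^*|^\alpha\le C\|\nabla E\|$ near the limit set, for some $\alpha\in[1/2,1)$. Thus $\Psi_k^\alpha\le C\|p^k\|$, and concavity yields $\Psi_k^{1-\alpha}-\Psi_{k+1}^{1-\alpha}\ge c'\|p^k\|$. Since $\|\Delta x^{k+1}\|\le h\|p^k\|$, the run has finite length. □

### 4.4. Proof of Theorem 2.3

Results of this type are often proved with stable manifolds, as in [5]. Here the iteration is not smooth at critical points and the run need not be bounded, so we estimate volumes instead.

Let $T$ be the map $(x^k,u^k)\mapsto(x^{k+1},u^{k+1})$, defined on the pairs in $D\times S^{N-1}$ with $p=\nabla f(x)\ne0$. It is the composition of two $C^1$ maps. We use the notation of Lemma 4.3, without indices.

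The first map replaces $u$ by $u'=(su-\hat p)/\ell$. It is the radial projection of a sphere of radius $s$ that surrounds the origin. Hence it is a diffeomorphism, with Jacobian $(s/\ell)^{N-1}\cos\psi$.

The second map replaces $x$ by $x+\phi(\nabla f(x),u')u'$, where

$$\phi(p,u')=\eta\Big(-p\cdot u'+\sqrt{(s^2-1)\|p\|^2+(p\cdot u')^2}\Big)=\eta\ell\|p\|.$$

The function $\phi$ is $h$-Lipschitz in $p$, and $hL<1$. So the second map is injective, and therefore $T$ is injective.

Put $c=\hat p\cdot u'$ and $Q=\sqrt{s^2-1+c^2}=s\cos\psi$. Then $\ell=Q-c$ and $s^2-1=\ell(Q+c)$. Differentiation gives

$$\nabla_p\phi=\frac{\eta\ell}{\cos\psi}\,\nu,\qquad\nu=\frac{(Q+c)\hat p-u'}s,\qquad\|\nu\|=1,\qquad\nu\cdot\hat p=\cos\psi.$$

With $H=\nabla^2f(x)$, the second map has Jacobian $1+\nabla_p\phi\cdot Hu'$. Therefore

$$\operatorname{Jac}T=\Big(\frac s\ell\Big)^{N-1}\frac{\nu\cdot\tilde p}{\|p\|},\qquad\tilde p=p+\eta\ell\|p\|Hu'. \tag{4.11}$$

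Consider a run in case (b). The angle between $\tilde p^k$ and $p^k$ is at most $\beta_k$. By (4.6), (4.11) and $N\ge2$, the Jacobian at step $k$ is at least $\theta_0\|\tilde p^k\|/\|p^k\|$.

The steps tend to zero and the Hessian is uniformly continuous, so $\tilde p^k-p^{k+1}=o(\|p^k\|)$. Also,

$$\|p^{k+1}\|\ge(1-hL)\|p^k\|. \tag{4.12}$$

Hence the Jacobian at step $k$ is at least $(\theta_0-o(1))\|p^{k+1}\|/\|p^k\|$. Fix $\theta>1$ with $\theta^3<\theta_0$. Multiplying these bounds, we obtain

$$\operatorname{Jac}T^{k-1}(x^1,u^1)\ge\theta^{3k}\|p^k\| \tag{4.13}$$

for all sufficiently large $k$.

It remains to control the factor $\|p^k\|$. Define $\delta>0$ by $1-2h\delta=\theta^{-1}$. Let $W_k$ be the set of $x\in D$ with $\|x\|\le k$ that satisfy either

$$\|\nabla f(x)\|\ge\theta^{-2k},\qquad\text{or both}\quad\|\nabla^2f(x)\|\ge\delta\ \text{ and }\ \|\nabla f(x)\|\ge e^{-k^2}.$$

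Every run in case (b) has $x^k\in W_k$ infinitely often. Indeed, for large $k$ we have $\|x^k\|\le k$ because the steps tend to zero, and $\|p^k\|\ge e^{-k^2}$ by (4.12). This settles the matter if $\|\nabla^2f(x^k)\|\ge\delta$ infinitely often. Otherwise $\|p^{k+1}\|\ge\theta^{-1}\|p^k\|$ for large $k$, and eventually $\|p^k\|\ge\theta^{-2k}$.

Next we show that

$$\int_{W_k}\frac{dx}{\|\nabla f(x)\|}\le Ck^N(\theta^{2k}+k^2). \tag{4.14}$$

Only the second part of $W_k$ needs an argument. Cover it by $O(k^N)$ cubes of a fixed small side, each meeting it. By uniform continuity, on the intersection of each cube with $D$ some entry $\partial_j\partial_if$ has absolute value at least $\delta/(2N)$. This intersection is convex, so along each of its segments in the $j$-th direction $\partial_if$ is monotone, with slope of at least that size. On such a segment,

$$\int\frac{dx_j}{\max\{|\partial_if|,\ e^{-k^2}\}}\le Ck^2.$$

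Fubini's theorem now gives (4.14).

Let $A_k$ be the set of states $(x^1,u^1)$ whose runs stay in $D$, are in case (b), have $x^k\in W_k$, and satisfy (4.13) at the index $k$. Since $T^{k-1}$ is injective, a change of variables gives

$$\operatorname{meas}A_k\le\theta^{-3k}\int_{W_k\times S^{N-1}}\frac{dx\,du}{\|\nabla f(x)\|}\le Ck^{N+2}\theta^{-k}.$$

These measures are summable, while every initial state in case (b) belongs to infinitely many $A_k$. By the Borel–Cantelli lemma, such states form a null set. Polar coordinates for $x^1-x^0$ transfer the conclusion to the pairs $(x^0,x^1)$. □
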